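# Tight Lower Bounds for Model-free Feedback Optimization of Nonsmooth Stable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free feedback optimization steers a stable plant toward a stationary point of a smooth nonconvex steady-state cost, using only cost measurements. Mehrnoosh and Bianchin showed that, with $p$ inputs, $O(p\epsilon^{-1})$ plant steps bring the squared gradient below $\epsilon$. They assume that the transient error is uniformly small, and motivate this by input-to-state stability. We determine the optimal number of steps without that assumption, for plants that start at steady state, have arbitrary state dimension, and need not be smooth. If only a linear input-to-state gain is known, it is $\Theta(p^{3/2}\epsilon^{-3/2})$ for every $p$ and all small $\epsilon$. If the transients obey a known exponential envelope and $p$ exceeds a universal constant, it is $\Theta(p\epsilon^{-1}\log(p/\epsilon))$. The lower bounds hold for all randomized controllers, and a deterministic controller attains them.

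## I. Introduction

Feedback optimization (FO) runs an optimization algorithm in closed loop with a plant in order to select a good steady state. In model-free FO the controller sees only the current cost. It must move the input to learn, and each move excites a transient that corrupts the following measurements.

Mehrnoosh and Bianchin [1] proved that a two-point controller reaches an $\epsilon$-stationary point in $O(p\epsilon^{-1})$ steps. This is the static rate of [4], and they contrast it with the rate $\epsilon^{-3/2}$ for one-point residual feedback [2], [3]. Their theorem requires the squared output transient to stay below a level $\mu=O(\epsilon^2/p^4)$ for all inputs. They support this requirement with an input-to-state stability (ISS) estimate and a slow controller, and leave its relaxation open. However, slowing the controller costs time. We show that if the ISS estimate itself is the hypothesis, with a linear gain, then no controller improves on the exponent $3/2$.

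*Related works.* The bounds in [1], [2] and in the recent direct-search method [5] are upper bounds that contain a term due to the transients. Waiting for the plant to settle before each measurement is classical in sampled-data extremum seeking [6]. The work [7] tunes zeroth-order methods when the cost of an accurate evaluation is prescribed. Here that cost depends on the controller's own motion and has to be determined.

For static problems, hidden-path lower bounds go back to Vavasis [8]. With gradient access, $\Omega(\epsilon^{-1})$ queries are needed in high dimension [9], in dimension seven [10], and, up to logarithms, in dimension six [11]. With exact function values, Xia and Yuan [12] prove $\Omega(p\epsilon^{-1})$ when $p\gtrsim\epsilon^{-1}\log\epsilon^{-1}$. These are the strongest lower bounds we know that apply to our problem, and none exceeds the static rate.

Our cost function is related to two of these constructions. Nested regions with hidden exits, and a comparison at a random breakpoint, appear in [11]. A well that moves in a fresh hidden direction at each stage, analyzed through linear measurements, appears in [12]. Our Lemma 4.2 combines the perceptron potential argument [13] with dyadic chaining, and yields a sequential cover in the spirit of [14].

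*Contributions.* First, we find the minimax number of plant steps under the ISS estimate of [1] with a linear gain, up to a universal constant. Second, for $p$ above a universal constant, we do the same under an exponential envelope. This shows that a logarithmic waiting time per evaluation is unavoidable. The main new ingredient is a plant whose transients conceal the gradient until the controller has paid for each of its $p$ components.

*Organization.* Section II states the problem and Section III the results. Section IV contains the proofs, and Section V concludes. Two facts on random unit vectors are in the Appendix.

## II. Problem Formulation

We use the model of [1], with the constant disturbance absorbed into the unknown maps:

$$x_{t+1}=f(x_t,u_t),\qquad y_t=z(x_t),\qquad u_t\in\mathbb R^p. \tag{1}$$

**Assumption 1 (*Properties of the plant*).** Each constant input $u$ has a unique equilibrium $x_{\rm ss}(u)$. The map $x_{\rm ss}$ is $M_x$-Lipschitz and $z$ is $M_z$-Lipschitz. There are $\beta,\tau>0$ such that $\|x_t-x_{\rm ss}(u)\|\le\beta e^{-\tau t}\|x_0-x_{\rm ss}(u)\|$ under every constant input $u$.

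Given a cost $\Phi(u,y)$, let $\tilde\Phi(u)=\Phi(u,z(x_{\rm ss}(u)))$.

**Assumption 2 (*Properties of the optimization*).** The function $\tilde\Phi$ is Lipschitz and $L$-smooth, and $\tilde\Phi(0)-\inf\tilde\Phi\le\Delta$. The function $\Phi$ is $M_\Phi$-Lipschitz in $y$.

These are Assumptions 1 and 3 of [1]. As there, the state dimension is arbitrary and $f$ need not be smooth.

The plant starts at steady state, with $u_0=0$ and $x_1=x_{\rm ss}(0)$. A *$T$-step controller* chooses $u_1,\dots,u_T$, observes each $\Phi(u_t,y_{t+1})$ for $t\ge0$, and returns a point $\hat u$. Its choices may be any Borel functions of past observations and a random seed. Write

$$e_t=\Phi(u_t,y_{t+1})-\tilde\Phi(u_t),\qquad v_t=\sum_{j=1}^t\rho^{\,t-j}\|u_j-u_{j-1}\| .$$

We replace the uniform bound $\mu$ in two ways. The class $\mathcal G(K)$ contains the instances that satisfy Assumptions 1–2 and the ISS estimate of [1] with a linear gain:

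$$\|x_{t+1}-x_{\rm ss}(u_t)\|\le\max\Big\{\sigma(\|x_1-x_{\rm ss}(u_0)\|),\ \gamma\max_{1\le j\le t}\|u_j-u_{j-1}\|\Big\}. \tag{2}$$

Here (2) holds for all initial states and inputs, $\sigma$ is of class $\mathcal K$, and $M_\Phi M_z\gamma\le K$.

The class $\mathcal E(A,\rho)$ contains the instances that satisfy Assumptions 1–2 and the exponential envelope

$$|e_t|\le A\,v_t. \tag{3}$$

For example, (3) holds with $A=M_\Phi M_zM_x$ when $f$ is a $\rho$-contraction in $x$.

**Problem 1.** For each class, find the least $T$, denoted $T^\star$, for which some $T$-step controller achieves $\mathbb E\|\nabla\tilde\Phi(\hat u)\|^2\le\epsilon$ on every instance.

## III. The Step Complexity of Model-free Feedback Optimization

The upper bounds come from a standard finite-difference method. Let $\delta=\sqrt{\epsilon/p}/(4L)$. A *move* displaces the input by at most $\delta$ and takes $\kappa$ steps. On $\mathcal G(K)$ it consists of $\kappa$ equal increments. On $\mathcal E(A,\rho)$ it is one jump followed by $\kappa-1$ steps of rest. Only measurements at time $0$ and at the ends of moves are used.

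**Algorithm 1 (Finite-difference feedback controller).**

1. From the current input $u$, move by $\delta$ along each coordinate axis and back. Form the forward-difference estimate $\hat g$ of $\nabla\tilde\Phi(u)$.
2. If $\|\hat g\|\le\frac34\sqrt\epsilon$, return $u$.
3. Travel the distance $\sqrt\epsilon/(2L)$ along $-\hat g$ in $\lceil2\sqrt p\,\rceil$ moves, and go to step 1.

**Theorem 3.1.** *On $\mathcal G(K)$, let $\kappa=\lceil16K\sqrt{p/\epsilon}\,\rceil$. On $\mathcal E(A,\rho)$ with $\epsilon\le pA^2$, let $\kappa=1+\lceil\log(32A\sqrt{p/\epsilon})/\log(1/\rho)\rceil$. Then Algorithm 1 returns $\hat u$ with $\|\nabla\tilde\Phi(\hat u)\|^2\le\epsilon$ within $4p\kappa(1+8L\Delta/\epsilon)$ steps.*

Our main results show that both counts are optimal. Throughout, $c>0$, $p_0$, and the constants in $O,\Omega,\Theta$ are universal.

**Theorem 3.2.** *For every $p\ge1$ and $\epsilon\le c\min\{L\Delta,K^2\}$, the class $\mathcal G(K)$ has*

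$$T^\star=\Theta\Big(\frac{p^{3/2}KL\Delta}{\epsilon^{3/2}}\Big).$$

**Theorem 3.3.** *For every $p\ge p_0$, $\rho\in[\frac12,1)$ and $\epsilon\le c\min\{L\Delta,pA^2\}$, the class $\mathcal E(A,\rho)$ has*

$$T^\star=\Theta\Big(\frac{pL\Delta}{(1-\rho)\,\epsilon}\,\log\frac{pA^2}{\epsilon}\Big).$$

The proofs are in Section IV. In both cases the static count $pL\Delta/\epsilon$ is multiplied by the time needed to bring the transient, per unit displacement, below $\sqrt{\epsilon/p}$. This is the typical size of one gradient component.

**Remark 1.** A controller may return a random iterate, so the lower bounds also apply to the averaged criterion of [1]. They hold even when $\Phi(u,y)=y$ is known. They are consistent with the theorems of [1], which assume a small $\mu$.

**Remark 2.** The hard plants have state dimension of order $pT$. Their dynamics can be taken continuous, but we do not claim that they are Lipschitz or contracting. In Theorem 3.3, their constants $\beta,\tau$ depend only on $A,\rho$. In Theorem 3.2 with $p\ge p_0$, they have a transient of amplitude $\Theta(\sqrt{\epsilon/p})$ and time constant $\Theta(K\sqrt{p/\epsilon})$. We have not optimized $c$ or $p_0$.

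## IV. Complexity Analysis

### A. Instrumental results

A *reporting rule* for $\tilde\Phi$ is a family of Borel functions $\hat\Phi_t(u_1,\dots,u_t)$, $t\le T$. The first lemma turns such a rule into a plant.

**Lemma 4.1.** *Let $\tilde\Phi$ be Lipschitz, and let a reporting rule satisfy $|\hat\Phi_t-\tilde\Phi(u_t)|\le Av_t$ for all inputs. There is a plant with $\Phi(u,y)=y$ and steady-state cost $\tilde\Phi$ that produces these reports whenever $u_1\ne0$. It satisfies Assumption 1, the envelope (3), and (2) with $M_\Phi=M_z=1$ and $\gamma=8A/(1-\rho)$.*

*Proof.* Take the state $x=(\bar u,y,r)$, where $r=(r_1,\dots,r_T)\in\mathbb R^{pT}$, and the dynamics

$$\bar u^+=u,\qquad r_1^+=A(u-\bar u),\qquad r_{i+1}^+=\sqrt\rho\,r_i,\qquad y^+=\tilde\Phi(u)+e(r^+).$$

The register $r$ encodes the last $T$ input increments. To define $e(r)$, delete the leading zero increments, sum the rest into an input sequence starting from $0$, and take the error of the rule at the end of that sequence. Set $e(0)=0$. Then

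$$|e(r)|\le V(r):=\sum_i\rho^{(i-1)/2}\|r_i\|\le\|r\|/\sqrt{1-\rho}.$$

From steady state, the register at time $t+1$ has $V\le Av_t$, which gives (3).

The equilibrium is $x_{\rm ss}(u)=(u,\tilde\Phi(u),0)$, and after any step the state error is at most $\|r\|+V(r)$. The register is a linear system whose free response decays at rate $\sqrt\rho$. This gives Assumption 1. Its forced response contributes at most $\frac{2A}{1-\sqrt\rho}\le\frac{4A}{1-\rho}$ times the largest increment to the state error. Bounding a sum of two terms by twice their maximum gives (2). ∎

Repeating $u_0$ at the start of a run leaves this plant at rest, and $\tilde\Phi(0)$ will be the same throughout each of our families. We may therefore assume $u_1\neq0$.

Only $e$ may be discontinuous. For a given controller, apply Lusin's theorem to the laws of the register at times up to $T+1$, and clip the result to $[-V,V]$. This replaces $e$ by a continuous function and changes the run with arbitrarily small probability, as claimed in Remark 2.

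The second lemma limits what the reports must disclose. An encoder knows a unit vector $\theta$. A rectifiable path $x$, which may be chosen adaptively, is revealed progressively to the encoder and to a decoder. The path is cut into *epochs* and carries a weight $\nu$, also revealed to both.

**Lemma 4.2.** *Let $H$ be a power of two. Suppose that, within each epoch, $\nu$ is nondecreasing and at least $1/H$ times the length covered in that epoch. Suppose that the decoder is told $\langle\theta,x\rangle$ at the start of each epoch. Then the encoder can send one integer each time the clock $\int\|dx\|/\nu$ reaches a positive integer, so that:*

*(i) the decoder knows $\langle\theta,x\rangle$ within $5\nu$ at all times;*

*(ii) the first $n$ integers, padded with zeros if necessary, lie in a set $\mathcal Q_n$ that depends only on $n,H$ and has $|\mathcal Q_n|\le\exp(H^2+3n/H)$.*

*Proof.* Call the moment when the clock reaches $i$ *tick $i$*. Let $l_i$ be the largest power of two that divides $i$ and is at most $H$, and let $\eta_i=(Hl_i)^{-1/2}$. The *parent* of tick $i$ is tick $i-l_i$ if that tick lies in the current epoch. Otherwise it is the start of the epoch. The displacement $w_i$ of $x$ from the parent satisfies $\|w_i\|\le l_i\nu$. Let $\bar w_i=w_i/\|w_i\|$, or $0$ if $w_i=0$.

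Both parties keep a vector $\hat\theta$, initially zero. At tick $i$ the encoder sends $q_i$, the number $\langle\theta-\hat\theta,\bar w_i\rangle/\eta_i$ rounded toward zero. Both parties add $q_i\eta_i\bar w_i$ to $\hat\theta$. The decoder's estimate is now its estimate at the parent plus $\langle\hat\theta,w_i\rangle$. This adds an error of at most $\eta_i\|w_i\|$.

Follow the parents from the last tick back to the start of the epoch. Links with $l_i=H$ contribute at most $\sum\|w_i\|/H\le\nu$. The other links have distinct values of $l_i$, and contribute at most $\nu\sum_{k\ge1}2^{-k/2}<3\nu$. The motion since the last tick or epoch start contributes at most $\nu$. This proves (i).

Each update lowers $\|\theta-\hat\theta\|^2$ by at least $q_i^2\eta_i^2$. Hence the message lies in $\mathcal Q_n=\{q\in\mathbb Z^n:\sum_iq_i^2H/l_i\le H^2\}$. At most $2^kn/H$ indices have $l_i=H/2^k$, so

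$$|\mathcal Q_n|\le e^{H^2}\prod_{i\le n}\sum_{q\in\mathbb Z}e^{-q^2H/l_i}\le\exp\Big(H^2+\frac{4n}{H}\sum_{k\ge0}2^ke^{-2^k}\Big)\le e^{H^2+3n/H}.\qquad∎$$

### B. The cost function

We work in normalized units. Write $u=(s,w)\in\mathbb R\times\mathbb R^d$ with $d=p-1$, and let $[w]=\sqrt{1+\|w\|^2}$. Fix a smooth nondecreasing $\lambda$ with $\lambda=0$ on $(-\infty,0]$, $\lambda=1$ on $[1,\infty)$, and $\lambda'\le2$. Put $\omega(x)=\int_{-\infty}^x\lambda$ and $\psi(x)=1-\lambda(x-1)$.

Let $R_k=2^{n_k}$, where $n_0=100$ and $n_{k+1}=\lceil1.1n_k\rceil$. Then

$$R_k^{1.1}\le R_{k+1}\le R_k^{1.11},\qquad R_{k+5}\le R_k^{1.69},\qquad\sum_kR_k/R_{k+1}\le2^{-9}.$$

Set $W_k=R_{k+2}$ and $P_k=R_{k+3}$, and fix $N\ge8P_0$.

Level $k\ge0$ has a *window* $[mP_k,mP_k+6W_k]$ for each integer $m\ge1$ with $(m+1)P_k\le N$. Each window carries an independent uniform unit vector $\theta_{k,m}\in\mathbb R^d$. We set $\theta_{k,0}=0$.

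For $k\ge1$ we define functions $a_k,\alpha_k,\xi_k,S_k$ of $s$, with initial values $0,1,0,0$. Window $m$ is split into six phases of length $W_k$. The functions change only as listed below, each change following $\lambda$ rescaled to the phase.

| Phase | Change |
|---|---|
| 0 | $a_k:\ 0\to4R_{k-1}$ |
| 1 | $\alpha_k:\ 1\to0$ |
| 2 | $\xi_k:\ \theta_{k,m-1}\to\theta_{k,m}$ |
| 3 | $a_k:\ 4R_{k-1}\to4R_k$ |
| 4 | $\alpha_k:\ 0\to1$ and $S_k:\ 2(m-1)P_k\to2mP_k$ |
| 5 | $a_k:\ 4R_k\to0$ |

At level $0$, define $\xi_0$ in the same way, and let $a_0=4R_0$ and $S_0(s)=2\omega(s)-2\omega(s-N)$. Put

$$b_k=\sum_{j\ge k}\tfrac14R_{j+1}\xi_j,\qquad b=b_0,\qquad a=\sum_ka_k,\qquad D_k=S_k-S_{k+1},$$

$$\psi_k=\psi\big(\|w-b_k(s)\|/R_k\big),\qquad\chi_0=\psi_0,\qquad\chi_k=\alpha_k\psi_k+(1-\alpha_k)\psi_{k-1}.$$

With $G(s,w)=s+\omega([w]-s+2)+\omega(2-s)$, the cost is the finite sum

$$F(s,w)=G(s,w)-\sum_kD_k(s)\chi_k(s,w)-\omega\big(a(s)-[w-b(s)]\big). \tag{4}$$

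The function descends along a trench around the curve $b$. A deep trench must be wide, so its depth is shared among nested tubes $\psi_k$. Before a wide tube moves, it hands its depth to a narrower one. The last term of (4), which we call the *cone*, prevents these changes from creating stationary points.

**Lemma 4.3.** *The function $F$ is Lipschitz and $L_0$-smooth for a universal $L_0$, and $F(0)-\inf F\le4N$. Moreover, $\|\nabla F\|\ge1/8$ outside $Z=\{s\ge N,\ \|w-b(N)\|\le1\}$.*

*Proof.* We first check that

$$0\le D_k\le4P_{k+1}. \tag{5}$$

Suppose that phase 4 of window $m$ of level $k+1$ has begun. Then $s\ge mP_{k+1}+4P_k$, and so $S_k(s)\ge2mP_{k+1}$. This gives $D_k\ge0$. The upper bound follows from $S_k\le S_0\le2\min\{s_+,N\}\le S_{k+1}+4P_{k+1}$.

By the choice of scales,

$$\|b-b_k\|\le R_k/2,\qquad\|b_k'\|\le2^{-9},\qquad|a'|\le2^{-9},\qquad\|b_k''\|=O(1/R_k),\qquad|a''|=O(1).$$

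Write $r=\|w-b(s)\|$. Then $\psi_k=1$ for $r\le R_k/2$ and $\psi_k=0$ for $r\ge3R_k$. In particular, $\psi_{k-1}\le\psi_k$.

For $k\ge1$ and $i\le2$, the $i$th derivatives of $\chi_k$ and of $D_k/P_{k+1}$ have norm $O(R_{k-1}^{-i})$. Hence $\|\nabla^2(D_k\chi_k)\|=O(R_{k+4}/R_{k-1}^2)=O(R_{k-1}^{-0.3})$, which is summable. The remaining terms have universally bounded gradients and Hessians. The gap bound follows from $G(0)\le5$, $G\ge2$, $S_0\le2N$ and $a\le N$.

For $r>1$, let $\partial_r$ denote the derivative in $w$ along $(w-b)/r$. Where $\nabla_w\psi_k\ne0$ we have $\|w-b_k\|\ge R_k$, so $\langle w-b_k,w-b\rangle>0$. Thus the tubes and the cone contribute nonnegatively to $\partial_rF$.

Let $\lambda_*=\lambda([w]-s+2)$. If $\lambda_*>0$ and $b(s)\ne0$, then $s\ge P_0$, $\|w\|\ge s/2$ and $\|b\|\le2^{-9}s$. Hence, in all cases,

$$\partial_rG\ge\lambda_*/2\quad(r>1),\qquad\partial_sG=1-\lambda_*-\lambda(2-s).$$

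The cone contributes at most $1/4$ in absolute value to $\partial_sF$. There are three cases.

*Case 1: $r\le1$ and $s\le N$.* Near the point, $\sum_kD_k\chi_k=S_0$. For $s\le1$ we have $\partial_sG=-1$ and $S_0'\ge0$. For $1\le s\le N$ we have $\partial_sG\le1$ and $S_0'=2$. Thus $\partial_sF\le-3/4$.

*Case 2: $1<r\le a-2$.* The cone gives $\partial_rF\ge1/\sqrt2$.

*Case 3: $r>a-2$.* If $\lambda_*\ge1/4$, then $\partial_rF\ge1/8$. Otherwise $s>2$ and $\partial_sG\ge3/4$, so it suffices to show $\partial_s\sum_kD_k\chi_k\le0$.

Call $k$ *covered* if $a(s)\ge4R_k$. In that case $\psi_0,\dots,\psi_k$ vanish near the point. Level $0$ is always covered. The derivative has four kinds of terms.

- We have $\sum_kD_k'\chi_k=\sum_kS_k'(\chi_k-\chi_{k-1})$, with $\chi_{-1}=0$. This vanishes, since $S_k'\ne0$ implies that $k$ is covered.
- The term $D_k\alpha_k'(\psi_k-\psi_{k-1})$ is nonpositive, since $\alpha_k'>0$ implies that $k$ is covered.
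- The term $D_k(1-\alpha_k)\partial_s\psi_{k-1}$ vanishes, since $\alpha_k<1$ implies that $k-1$ is covered.
- The term $D_k\alpha_k\partial_s\psi_k$, $k\ge1$, vanishes too. Indeed, $b_k'\ne0$ requires some level $j\ge k$ to be in phase 2. If $j=k$ then $\alpha_k=0$, and if $j>k$ then $k$ is covered. ∎

Let the *gate* $I_m$ be the closed phase 2 of window $m$ of level $0$. Call $m$ *regular* if, for every $k\ge1$, the point $mP_0$ is at distance at least $7W_k$ from the start of every window of level $k$. At most $\sum_{k\ge1}(N/P_k)(14W_k/P_0)\le0.03N/P_0$ gates are irregular. Hence at least $N/(2P_0)$ are regular.

Fix a regular $m$. Call a window and its vector *old* if the window starts before $mP_0$, and *new* otherwise. In the first new window of level $k$, let $s_k^-$ be the start and $s_k^+$ the end of phase 2. Both are $\infty$ if there is no such window. Put $J_j=(s_j^+,s_{j+1}^+]$.

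**Lemma 4.4.** *To the left of $I_m$, $F(s,\cdot)$ depends only on old vectors. On $I_m$ we have $a=4R_0$, and the terms $D_k\chi_k$ with $k\ge1$ depend only on old vectors. The intervals $J_j$ partition the half-line to the right of $I_m$, and:*

*(i) For $s\in J_j$, we have $a(s)\le9R_j$, and the terms $D_k\alpha_k\psi_k$ with $k>j$ depend only on old vectors. All other tube terms and the cone vanish where $\|w-b(s)\|\ge9R_j$.*

*(ii) For $s>s_j^+$, some new vector of level $j$ has coefficient at least $R_{j+1}/8$ in $b(s)$.*

*(iii) If $s$ is within $1/2$ of $J_j$, then $\min\{s,N\}\in[mP_0,mP_0+2P_{j+1}]$.*

*Proof.* By regularity, no window of a level $k\ge1$ meets $[mP_0,(m+1)P_0]$. This gives the first two claims. If $k\ge1$ and $s_k^-<\infty$, then $s_k^-\ge mP_0+7P_{k-1}$, so a new window of level $k-1$ starts at $s_k^--P_{k-1}$. Thus $s_{k-1}^+<s_k^-$, which gives the partition.

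Let $s\in J_j$. Levels $k\ge j+2$ have begun no new window, so $\alpha_k=1$ and $a_k=0$. Level $j+1$ has not passed phase 2 of a new window. Hence $a_{j+1}\le4R_j$, and either $b_{j+1}$ is old or $\alpha_{j+1}=0$. This proves (i).

For (ii), $\xi_j(s)$ is a convex combination of at most two new vectors. For (iii), take the first multiple of $P_{j+1}$ that is at least $mP_0$. If it starts a window, then $s_{j+1}^++\frac12\le mP_0+2P_{j+1}$. If it does not, then $N<mP_0+2P_{j+1}$. ∎

### C. The reporting rule

Fix $\rho\in[\frac12,1)$ and $B\ge2$. Let $H$ be the power of two in $(\sqrt d/8,\sqrt d/4]$. For a small universal $c_0$, set

$$\kappa=\Big\lfloor\frac{\log B}{\log(1/\rho)}\Big\rfloor\ge1,\qquad Q=\lfloor c_0dN\rfloor,\qquad T=\kappa Q.$$

Join the inputs into a polygonal path, and cut it into $Q$ epochs of $\kappa$ steps. On the epoch that starts at $u_{i\kappa}$, let

$$\nu=\frac BH\big(v_{i\kappa}+\text{length covered since }u_{i\kappa}\big).$$

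Let $\nu_t$ be the value on arrival at $u_t$. Since $\rho^\kappa\ge1/B$, we have $\nu_t\le B^2v_t/H$. At each change of epoch, $\nu$ is multiplied by a factor in $[1/B,1]$.

On a regular gate $I_m$, write $b(s)=b^\circ(s)+\zeta(s)\theta_{0,m}$. Here $b^\circ$ depends only on vectors that are old for $m$, and $0\le\zeta\le R_1/4$. The level-0 tube and the cone contribute $\Psi(s,\|w-b(s)\|^2)$ to $F$, where

$$\Psi(s,x)=-D_0(s)\,\psi(\sqrt{x_+}/R_0)-\omega(4R_0-\sqrt{1+x_+}).$$

The function $\Psi$ is bounded and Lipschitz in $x$ with universal constants. It vanishes for $x\ge16R_0^2$.

Let $\bar s$ be the point of $I_m$ nearest to $s$, and let $\Pi$ project onto the centered ball of radius $R_1$. Define the 1-Lipschitz map

$$\phi_m(s,w)=\tfrac13\big(1-|s-\bar s|/R_1\big)_+\,\Pi\big(w-b^\circ(\bar s)\big).$$

For $s\in I_m$ and $\|w-b^\circ\|\le R_1$,

$$\|w-b\|^2=\|w-b^\circ\|^2+\zeta^2-6\zeta\langle\theta_{0,m},\phi_m(u)\rangle. \tag{6}$$

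For every regular $m$, run Lemma 4.2 with $\theta=\theta_{0,m}$ along the path $\phi_m(u)$. Substituting the decoder's estimate into (6) gives a number $\hat x_t$ with error at most $8R_1\nu_t$.

The report $\hat F_t$ is obtained from (4) at $u_t=(s_t,w_t)$ as follows.

- **(R1)** Omit $D_k\chi_k$ if $\nu_t\ge P_{k+1}$, and omit the cone if $\nu_t\ge a(s_t)$.
- **(R2)** If $s_t$ lies in a regular gate, apply (R1) only to the levels $k\ge1$. Replace the level-0 tube and the cone by $\Psi(s_t,\hat x_t)$ if $\nu_t<1$ and $\|w_t-b^\circ(s_t)\|\le R_1$, and by $0$ otherwise.

By (5) and the properties of $\Psi$, there is a universal $C_1$ with

$$|\hat F_t-F(u_t)|\le C_1\nu_t\le C_1B^2v_t/H. \tag{7}$$

**Lemma 4.5.** *There are universal $c_0,d_0,N_0$ such that, for $d\ge d_0$ and $N\ge N_0$, every $T$-step controller receiving these reports has $\Pr(\hat u\in Z)\le1/3$. The probability is over the seed and the vectors $\theta_{k,m}$.*

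*Proof.* *Step 1: most gates receive little effort.* Let $\bar t$ be the last $t\le T$ with $\nu_t\le N^2$, or $0$ if there is none. On the path up to $u_{\bar t}$, place the mass $\|du\|/(H\nu)=B^{-1}d\log\nu$, together with a unit mass at each epoch start.

Until $\nu$ first reaches $B/(HQ)$, each epoch covers a length of at most $1/Q$, so the path stays in the unit ball. From then until $\bar t$, the function $\log\nu$ falls by at most $Q\log B$ in total. It therefore rises by at most $Q\log B+\log(N^2HQ)$. Thus the mass in $\{s\ge2\}$ is at most $2Q+\log(N^2HQ)$. This is at most $3Q$ if $N_0$ is large in terms of $c_0$.

For regular $m$, define

$$X_m=\sum_{j\ge0}\Big(\frac{R_0}{R_j}\Big)^2\,\mathrm{mass}\big\{\min\{s,N\}\in[mP_0,mP_0+2P_{j+1}]\big\}.$$

For each $j$, a point lies in at most $3P_{j+1}/P_0$ of these intervals. Since $\sum_jP_{j+1}/R_j^2<\infty$, we get $\sum_mX_m=O(Q)$. For small $c_0$, on every run at least three quarters of the regular gates have $X_m\le d/16$. It therefore suffices to prove, for each regular $m$, that

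$$\Pr(\hat u\in Z,\ X_m\le d/16)\le1/4. \tag{8}$$

Fix $m$, the seed and the old vectors. Write $\theta=\theta_{0,m}$.

*Step 2: reports beyond the gate.* Call a time $t$ *exposed* if, for some $j$,

$$s_t\in J_j,\qquad\nu_t<P_{j+2},\qquad\|w_t-b(s_t)\|<9R_j.$$

If $J_j$ is nonempty then $P_j\le N$, so $P_{j+2}\le N^2$. Hence exposed times are at most $\bar t$. If $s_t\in J_j$ and $t$ is not exposed, we claim that

$$\hat F_t=G-\sum_{k>j:\ \nu_t<P_{k+1}}D_k\alpha_k\psi_k. \tag{9}$$

If $\nu_t\ge P_{j+2}$, then the cone and all levels $k\le j+1$ are omitted, while $\alpha_k=1$ for $k\ge j+2$. Otherwise $\|w_t-b(s_t)\|\ge9R_j$, and Lemma 4.4(i) applies. In a later regular gate, (R2) then contributes $0$, because $81R_0^2-8R_1>16R_0^2$. This proves (9), whose right side involves only old vectors.

*Step 3: simulation.* Let $n=\lfloor Hd/16\rfloor$. For each fixed $q\in\mathcal Q_n$, simulate the controller with the following answers.

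- To the left of $I_m$, use the true rule.
- To the right of $I_m$, use (9).
- On $I_m$, use (R1)–(R2), feeding the decoder the integers $q$ followed by zeros.

At the first $\lfloor d/16\rfloor$ epoch starts with $\phi_m(u)\ne0$, give the decoder the exact value $\langle\theta,\phi_m(u)\rangle$. At all other epoch starts give it $0$. The simulation thus depends on new vectors only through at most $d/16$ adaptive linear measurements of $\theta$.

For each $j$, scan in order the simulated inputs with $s_t\in J_j$ and $\nu_t<P_{j+2}$. Retain an input if it is at distance at least $1$ from those already retained. Let $\mathcal L_j$ consist of the first $d^2R_j^4$ retained inputs. If the simulation returns $(\hat s,\hat w)$, add $(N,\hat w)$ to $\mathcal L_0$. Say that $q$ *hits* if, for some $j$, some $(s,w)\in\mathcal L_j$ has $\|w-b(s)\|\le11R_j$.

*Step 4: the event in (8) forces a hit.* Suppose that $X_m\le d/16$. Up to time $\bar t$, the decoder of gate $m$ receives at most $n$ integers, and at most $d/16$ epochs start where $\phi_m\ne0$. After $\bar t$ its estimate is not used. Take $q$ to be the true message. Then the simulation reproduces the true inputs up to and including the first exposed time.

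If no time is exposed, the simulation also reproduces $\hat u\in Z$, and $q$ hits.

Otherwise, consider the first exposed time and its index $j$. Each input retained up to that time is reached by an arc of length at least $1/2$ inside the open ball of radius $1/2$ around it. Either this arc contains an epoch start, or $\nu<P_{j+2}$ along all of it. So the ball has mass at least $1/(2HP_{j+2})$. The balls are disjoint, so by Lemma 4.4(iii) their number is at most

$$2HP_{j+2}(R_j/R_0)^2X_m\le d^2R_j^4.$$

The exposed input is therefore within distance $1$ of $\mathcal L_j$. Since $b$ is 1-Lipschitz, $q$ hits.

*Step 5: hits are unlikely.* Fix $q$, and complete its measurements as in Lemma A.1(ii). Conditioning on their results fixes the lists. Except with probability $3^{-7d/16}$, the vector $\theta$ is then uniform on a sphere of radius at least $1/2$ and dimension at least $d/2$. The other new vectors remain independent and uniform.

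Take a point of $\mathcal L_j$, and condition on all vectors except the one given by Lemma 4.4(ii). A hit at this point confines that vector to a ball of radius $88R_j/R_{j+1}$. By Lemma A.1(i) and $R_j^{0.08}\ge256$, this has probability at most $(176R_j^{-0.1})^{d/2}\le R_j^{-d/100}$.

Lemma 4.2 gives $|\mathcal Q_n|\le e^{d/4}$. The probability that some $q$ hits is therefore at most

$$e^{d/4}\Big(3^{-7d/16}+2d^2\sum_{j\ge0}R_j^{\,4-d/100}\Big).$$

Since $R_0^{-d/100}=2^{-d}$, this tends to $0$ as $d\to\infty$, independently of $N$, $B$ and $\rho$. This proves (8). ∎

### D. Proof of Theorems 3.1–3.3

*Theorem 3.1.* At the end of a move, $|e_t|\le K\delta/\kappa$ on $\mathcal G(K)$, and $|e_t|\le A\delta\rho^{\kappa-1}/(1-\rho^\kappa)$ on $\mathcal E(A,\rho)$. Both bounds are at most $L\delta^2/4$. Each difference quotient is then accurate to $L\delta$, so $\|\hat g-\nabla\tilde\Phi(u)\|\le\sqrt\epsilon/4$. The returned point is therefore $\epsilon$-stationary.

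In step 3 the initial slope is at most $-\sqrt\epsilon/2$. By smoothness, the cost falls by at least $\epsilon/(8L)$. There are thus at most $1+8L\Delta/\epsilon$ iterations, each with at most $4p$ moves. This also gives the upper bounds in Theorems 3.2 and 3.3. ∎

For the lower bounds we rescale. Put

$$g=12\sqrt\epsilon,\qquad\ell=\frac{gL_0}{L},\qquad N=\frac{L\Delta}{576L_0\epsilon},\qquad\tilde\Phi(u)=g\ell\,F(u/\ell). \tag{10}$$

Then $\tilde\Phi$ is $L$-smooth with gap at most $\Delta$, and $N\ge N_0$ for small $c$. A normalized envelope $A_0v_t$ becomes $gA_0v_t$.

*Theorem 3.3.* Let $p_0=d_0+1$ and $B^2=AH/(gC_1)$. Then $B^4=\Theta(pA^2/\epsilon)$, so $B\ge2$ for small $c$. By (7) and Lemma 4.1, every choice of the vectors $\theta_{k,m}$ gives an instance of $\mathcal E(A,\rho)$.

By Lemmas 4.3 and 4.5, for every $T$-step controller some choice has

$$\mathbb E\|\nabla\tilde\Phi(\hat u)\|^2\ge\tfrac23(g/8)^2=\tfrac32\epsilon.$$

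Hence $T^\star>\kappa Q$. Finally, $Q=\Omega(pL\Delta/\epsilon)$ and $\kappa\ge\log B/(4(1-\rho))$, where $\log B=\Omega(\log(pA^2/\epsilon))$. ∎

*Theorem 3.2.* First let $p\ge p_0$. Apply the preceding construction with $A=C\sqrt{\epsilon/p}$, for a large universal $C$, and with $1-\rho=8A/K$. For small $c$ we have $\rho\ge1/2$. By Lemma 4.1 the instances belong to $\mathcal G(K)$, so

$$T^\star=\Omega\Big(\frac{pL\Delta}{\epsilon}\cdot\frac KA\Big)=\Omega\Big(\frac{p^{3/2}KL\Delta}{\epsilon^{3/2}}\Big).$$

For $p<p_0$ the factor $p^{3/2}$ is bounded, and a function of $s$ alone suffices. Let $\varphi$ be uniform on $[0,2\pi)$, and use (10) with

$$F(s)=\omega(N+2-s)+\lambda(s-N)\sin(s+\varphi).$$

This function is Lipschitz, has gap at most $4N$, and is $L_0$-smooth after enlarging $L_0$.

Report $\omega(N+2-s_t)$. Let $T=\lfloor KN/(32g)\rfloor$, which is at least $1$ for small $c$, and let $\rho=1-1/(2T)$. The error is at most $1$, and it vanishes unless $s_t>N$. Since $\rho^T\ge1/2$, it is at most $2v_t/N$. After rescaling, Lemma 4.1 gives a plant with $\gamma=32gT/N\le K$.

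The reports do not depend on $\varphi$, so neither does $\hat u$. For every $s$,

$$\mathbb E_\varphi F'(s)^2=\lambda(N+2-s)^2+\tfrac12\big(\lambda(s-N)^2+\lambda'(s-N)^2\big)\ge\tfrac12.$$

Hence some $\varphi$ gives $\mathbb E\|\nabla\tilde\Phi(\hat u)\|^2\ge g^2/2>\epsilon$. Therefore $T^\star>T=\Omega(KL\Delta/\epsilon^{3/2})$. ∎

## V. Conclusions

Within the plant model of [1], stability cannot replace the uniform transient bound without losing the static rate. A linear ISS gain yields exactly the order $p^{3/2}\epsilon^{-3/2}$. For $p\ge p_0$, an exponential envelope still costs a factor $\log(p/\epsilon)$. In both cases no randomized controller improves on finite differences by more than a constant. The hard plants are nonsmooth and of high order, so better rates are not excluded for smooth or low-order plants. The exact order under an exponential envelope for $p<p_0$ is not determined here.

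## Appendix

### A. Random unit vectors

**Lemma A.1.** *(i) A uniform point on a sphere of dimension $k\ge1$ and radius $R$ lies in a given ball of radius $\varepsilon R$, $\varepsilon<1$, with probability at most $\varepsilon^k$.*

*(ii) Let $\theta$ be a uniform unit vector in $\mathbb R^d$, and let $r=\lfloor d/16\rfloor$. Any sequence of at most $r$ adaptive linear measurements can be completed so that, given the results, $\theta$ is uniform on a sphere of dimension $d-r-1$. The radius of this sphere is below $1/2$ with probability at most $3^{-7d/16}$.*

*Proof.* (i) The ball meets the sphere in a cap whose half-angle is at most $\arcsin\varepsilon$. The substitution $\sin t=\varepsilon\sin t'$ gives

$$\int_0^{\arcsin\varepsilon}\sin^{k-1}t\,dt\le\varepsilon^k\int_0^{\pi/2}\sin^{k-1}t'\,dt'.$$

(ii) Orthonormalize the measurement directions, and add further ones until there are $r$. By induction and rotational invariance, $\theta$ stays uniform on the remaining slice, and the results have the joint law of its first $r$ coordinates. With independent chi-square variables, the probability in question is

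$$\Pr(\chi_r^2>3\chi_{d-r}^2)\le\mathbb E\,e^{\chi_r^2/3-\chi_{d-r}^2}=3^{r/2}\,3^{-(d-r)/2}\le3^{-7d/16}.\qquad∎$$

## References

[1] A. Mehrnoosh and G. Bianchin, "Two-point random gradient-free methods for model-free feedback optimization," arXiv:2509.11666, 2025.

[2] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan, "Model-free nonlinear feedback optimization," *IEEE Trans. Automatic Control*, 2024. arXiv:2201.02395.

[3] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, vol. 136, 2022.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[5] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979, 2026.

[6] A. R. Teel and D. Popović, "Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming," *American Control Conference*, 2001.

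[7] A. Suvorikova et al., "Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity," arXiv:2605.31346, 2026.

[8] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[10] H. Zhou, C. Liu, and T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[11] W. Ou, A. Paudice, and X. Wang, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[12] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[13] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Symposium on the Mathematical Theory of Automata*, 1962.

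[14] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, vol. 16, 2015.
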